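\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\rm TV}}

\title{Efficient Learning of Ising Models beyond Trees and Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the couplings of an $n$-variable Ising model can be learned in polynomial time as soon as no two spins are almost perfectly correlated in the ferromagnet obtained by forgetting the signs of the couplings. The graph, its degrees and the signs are otherwise arbitrary. Up to a factor of $4$ in the temperature, this condition is also necessary for learning from polynomially many samples, in the worst case over signs. Consequently, on \emph{every} family of weighted graphs, if the couplings can be estimated from polynomially many samples at all constant temperatures, then they can be estimated in polynomial time at all constant temperatures.

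For proper learning in total variation distance we can also allow an unknown forest of edges of arbitrary strength. One algorithm then learns all symmetric tree models, all bounded-width models, and many models that are far from both classes. The algorithm iterates a pseudo-likelihood estimate in which Swendsen--Wang clusters replace single spins. Its analysis rests on a layering of the vertices, which we obtain from percolation inequalities.
\end{abstract}

\section{Introduction}

An Ising model on $V=[n]$ has a coupling $J_e$ for every pair $e=uv$ of vertices. Writing $x_e=x_ux_v$, it is the distribution
\[
\PP_J(x)\propto\exp\Big(\sum_e J_ex_e\Big),\qquad x\in\{1,-1\}^n .
\]
We treat external fields as couplings to one additional vertex (Section~\ref{sec:notation}).

Two classes of Ising models have long been known to be efficiently learnable. The first is the class of trees, where the Chow--Liu algorithm~\cite{CL68} learns in total variation distance whatever the strengths of the edges~\cite{DP21,BGPV21}. The second is the class of models of bounded \emph{width} $\lambda=\max_u\sum_v|J_{uv}|$. Starting with Bresler~\cite{Bresler15}, a series of algorithms recovers their couplings on any graph, at a cost that grows as $e^{O(\lambda)}$~\cite{VMLC16,KM17}. Daskalakis and Pan~\cite{DP21} ask how far the assumptions can be removed on general graphs. Daskalakis, Kandiros and Yao~\cite{DKY25} point out the lack of a common framework for the known tractable cases.

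Exponential dependence on the width is unavoidable in the worst case~\cite{SW12}, but width is a poor guide to the difficulty of a particular graph. A star with unit couplings has width $n-1$, and it is a tree. We therefore study the following question.

\medskip\noindent\emph{\textbf{Learning Problem:} Determine the families of weighted graphs on which Ising models can be learned from polynomially many samples, and decide whether they can then also be learned in polynomial time.}

\medskip
The answer depends on one number. Let $|J|$ be the vector of absolute couplings, and let
\[
\delta(J)=1-\max_{u\ne v}\E_{\PP_{|J|}}[x_ux_v].
\]

\begin{theorem}[Main Theorem; see Theorem~\ref{thm:param}]\label{thm:main}
Given samples from an arbitrary Ising model $\PP_J$, Algorithm~\ref{alg:main} estimates every coupling to within $\alpha$ with probability at least $1-\gamma$. Its running time and sample size are at most
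\[
\poly\big(n,1/\alpha,\ln(1/\gamma)\big)\cdot\min\Big\{\delta(4J)^{-O(1)},\ n^{O(\ln(1/\delta(J)))}\Big\}.
\]
All implicit constants are absolute. The algorithm needs a lower bound on $\delta(4J)$ or on $\delta(J)$, which takes the place of that quantity in the guarantee, and no other knowledge of the model.
\end{theorem}

Thresholding the estimates recovers the graph whenever the nonzero couplings are at least $1/\poly(n)$ in absolute value.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{{\sc Iterated Cluster Pseudo-Likelihood}}\label{alg:main}
\KwIn{$\alpha,\gamma,\pi\in(0,1]$; sample access to $\PP_J$. The values $W,\tau,R,N$ are set in Section~\ref{sec:param}.}
$K\gets0$\;
\For{$j=1,\dots,R$}{
Draw $N$ fresh samples. In each sample $x$, open each pair $e$ with $K_ex_e>0$ independently with probability $1-e^{-2|K_e|}$. Call the resulting connected components the clusters of that sample.\;
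Let $\widehat\cL(J')$ be the average over the samples of $\sum_{\text{clusters }D}\ln\big(1+\exp(-2\sum_{e\in\partial D}(J'_e-K_e)x_e)\big)$.\;
Let $\mathcal K$ be the set of $J'$ with $\|J'\|_\infty\le W$ at which $\widehat\cL$ is within $2\tau$ of its minimum over that box.\;
For each $e$, reset $K_e$ to the number of least absolute value in the interval $\{J'_e:J'\in\mathcal K\}$.\;
}
\Return{$K$}
\end{algorithm}

The first round of Algorithm~\ref{alg:main} is ordinary pseudo-likelihood~\cite{Besag75}. It learns the couplings at a vertex that can flip on its own. A hub with many neighbors almost never does so, and the first round may learn nothing about an edge between two hubs. However, once the edges from a hub to its small neighbors are known, the hub can be flipped together with the neighbors that follow it. There are two difficulties in turning this into a proof. We must show that some unlearned vertices can always be flipped in this way, although our hypothesis concerns only pairs. We must also keep the error from growing by a polynomial factor in each round.

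\paragraph{Optimality.}
If $\delta(J)$ is small, the ferromagnet $\PP_{|J|}$ has two spins that are never seen to differ, and the coupling between them cannot be estimated. Obstructions of this kind underlie the lower bounds of~\cite{SW12,TSRD14}. Theorem~\ref{thm:main} shows that there is essentially no other obstruction, statistical or computational.

To state this precisely, let $\mathcal W$ be any family of nonnegative weight vectors, on any numbers of vertices. Let $\mathcal I(\mathcal W,\beta)$ consist of the models $J$ with $|J|\le\beta w+\mathbf 1_e$ entrywise, for some $w\in\mathcal W$ and some pair $e$. The term $\mathbf 1_e$ requires the learner to notice one unexpected edge.

\begin{theorem}\label{thm:char}
For every family $\mathcal W$ the following are equivalent. The polynomials may depend on $\beta$.
\begin{itemize}
\item[(a)] For every $\beta>0$, the couplings of models in $\mathcal I(\mathcal W,\beta)$ can be estimated to within $1/3$, with probability $2/3$, from $\poly(n)$ samples with unlimited computation.
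\item[(b)] For every $\beta>0$, they can be estimated to within $\alpha$, with probability $2/3$, in time $\poly(n,1/\alpha)$.
\item[(c)] For every $\beta>0$, we have $\delta(\beta w)\ge1/\poly(n)$ for all $w\in\mathcal W$.
\end{itemize}
\end{theorem}

\paragraph{Edges of Arbitrary Strength.}
The lesson of~\cite{DP21} is that couplings which cannot be identified need not prevent learning in total variation. This remains true in our setting. Given a forest $F$ on $V$, consider the random graph that contains $F$, and contains every other pair $e$ independently with probability $1-e^{-4|J_e|}$. Let $\rho(J,F)$ be the smallest of the following probabilities:
\begin{itemize}
\item for $u,v$ in different components of $F$, the probability that $u$ and $v$ are disconnected;
\item for $f\in F$, the probability that $f$ is a bridge.
\end{itemize}
This quantity does not depend on the couplings along $F$.

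\begin{theorem}\label{thm:tv}
Suppose that $\rho(J,F)\ge\rho$ for some unknown forest $F$. Given $\rho,\eps,\gamma\in(0,1]$ and samples from $\PP_J$, one can compute in time $\poly(n,1/\eps,1/\rho,\ln(1/\gamma))$ an Ising model $\QQ$ such that $\dtv(\PP_J,\QQ)\le\eps$ with probability at least $1-\gamma$.
\end{theorem}

Theorem~\ref{thm:tv} covers the following classes, with arbitrary signs in each case.
\begin{itemize}
\item \emph{Trees} without external fields: take $F$ to be the tree, so that $\rho=1$. If further edges are added, with total weight at most $\lambda$ across each cut defined by a tree edge, then $\rho\ge e^{-4\lambda}$.
\item \emph{Width at most $\lambda$}, with unbounded external fields: take $F$ to be the star at the additional vertex, so that $\rho\ge e^{-4\lambda}$.
\item \emph{Maximum flow at most $\lambda$} between any two vertices, with capacities $|J_e|$: take $F=\emptyset$. Closing a minimum cut shows $\rho\ge e^{-4\lambda}$.
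\item \emph{Many hubs with large flows between them.} For example, join every two of $k$ hubs by a path of $\lceil55\ln k\rceil$ unit couplings. The width and the maximum flow are $n^{1/2-o(1)}$. Each path is open with probability at most $1/k$, so $\rho\ge e^{-8}$ with $F=\emptyset$.
\end{itemize}

\paragraph{Paper Roadmap.}
Section~\ref{sec:prelim} recalls the random-cluster model. Section~\ref{sec:param} treats the case in which the couplings are identifiable, and proves Theorems~\ref{thm:main} and~\ref{thm:char}. Section~\ref{sec:general} adds the strong edges and proves Theorem~\ref{thm:tv}. Each of these two sections begins with an outline.

\paragraph{Comparison to Earlier Work.}
Without regard to running time, every Ising model can be learned in total variation from $O(n^2/\eps^2)$ samples~\cite{DMR20}. Earlier efficient algorithms beyond trees and bounded width assume small local separators with decay of correlations~\cite{ATHW12,WSN13}, a functional inequality for single-spin updates~\cite{DKY25}, or random couplings~\cite{GM24,CK25}. The results on random couplings are incomparable with ours. They exploit cancellations between signs, whereas $\delta(J)$ ignores signs. That pseudo-likelihood improves when its updates move more freely is a theme of~\cite{KHR23}. Our cluster moves are those of~\cite{SwW87,ES88}, and we credit the percolation tools where they are used.

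Our results have three limitations. The polynomials are large and we have not optimized them, so on trees and on bounded-width models the specialized algorithms use far fewer samples. Trees with arbitrary external fields, which~\cite{DP21} handles, are not all covered. Finally, the output is a vector of couplings. Drawing new samples from the learned model is a separate problem, which can be hard~\cite{RV26}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{sec:notation}

Throughout, $n\ge2$. A model with fields $h_u$ corresponds to a model without fields that has an additional vertex $0$ with $J_{0u}=h_u$. A sample $x$ of the former gives the sample $\pm(1,x)$ of the latter, with a uniform sign. This correspondence preserves total variation distance.

For a vector $A$ indexed by pairs and disjoint sets $U,U'\subseteq V$, write
\[
A(U,U';x)=\sum_{u\in U,\,v\in U'}A_{uv}x_ux_v,\qquad A(\partial U;x)=A(U,V\setminus U;x).
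\]
A \emph{bond configuration} is a set of open edges, and its \emph{clusters} are its connected components. We write $u\con v$ if $u$ and $v$ lie in one cluster, and $u\ncon T$ if the cluster of $u$ misses $T$. The event $\sep(T)$ is that no two vertices of $T$ lie in one cluster.

\subsection{The Random-Cluster Model}

For weights $w\ge0$ on the edges of a multigraph and $q\in\{1,2\}$, let
\[
\phi_{q,w}(\eta)\propto q^{\#\text{clusters of }\eta}\prod_{e\in\eta}(e^{2w_e}-1).
\]
For $q=1$ this is percolation, in which each edge is closed independently with probability $e^{-2w_e}$. We use the following standard facts~\cite{Grimmett06}, where $\preceq$ denotes stochastic domination.
\begin{itemize}
\item[(R1)] Any two decreasing events are nonnegatively correlated (the FKG inequality).
\item[(R2)] $\phi_{q,w}$ is stochastically increasing in $w$, and $\phi_{1,w/2}\preceq\phi_{2,w}\preceq\phi_{1,w}$. Indeed, under $\phi_{2,w}$ the conditional probability that $e$ is closed lies between $e^{-2w_e}$ and $1-\tanh w_e\le e^{-w_e}$.
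\item[(R3)] Parallel edges can be merged by adding their weights. Conditioning edges to be closed amounts to deleting them. Given the union $C$ of the clusters that meet a fixed set, and the states of the edges that touch $C$, the other edges follow the random-cluster measure on $V\setminus C$.
\item[(R4)] $\E_{\PP_w}[x_ux_v]=\phi_{2,w}[u\con v]$.
\end{itemize}
Write $\rho(J)=\rho(J,\emptyset)$. By (R2) and (R4),
\begin{equation}\label{eq:gaps}
\delta(J)=\min_{u\ne v}\phi_{2,|J|}[u\ncon v],\qquad \rho(J)=\min_{u\ne v}\phi_{1,2|J|}[u\ncon v]\ \ge\ \delta(4J).
\end{equation}
We also need two correlation inequalities.

\begin{theorem}[van den Berg and Kesten~\cite{BK85}]\label{thm:bk}
Let $B_1,\dots,B_k$ be decreasing events under a product measure on finitely many bits. The probability that they are all certified by pairwise disjoint sets of bits is at most $\prod_i\Pr[B_i]$.
\end{theorem}

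\begin{theorem}[van den Berg, H\"aggstr\"om and Kahn~\cite{BHK06}]\label{thm:bhk}
Let $A,B$ be disjoint vertex sets. Let $\mathcal C_A$ and $\mathcal C_B$ be the sets of open edges in the clusters that meet $A$ and $B$, respectively. Under $\phi_{q,w}$ with $q\ge1$, conditioned on there being no open path from $A$ to $B$, any increasing function of $\mathcal C_A$ and any increasing function of $\mathcal C_B$ are nonpositively correlated.
\end{theorem}

\subsection{Bonds of an Ising Model with Signs}

Let $x\sim\PP_J$ and let $K$ be any vector of couplings. The \emph{$K$-bonds} of $x$ are obtained by opening each edge with $K_ex_e>0$ independently with probability $1-e^{-2|K_e|}$. The next lemma is standard~\cite{ES88,Newman94}, and holds on multigraphs as well.

\begin{lemma}\label{lem:bonds}
\begin{itemize}
\item[(i)] Given its $K$-bonds, $x$ has probability proportional to $\exp(\sum_e(J_e-K_e)x_e)$ among the configurations with $K_ex_e>0$ on every open edge.
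\item[(ii)] Given its $J$-bonds, the law of $x$ is invariant under flipping any union of clusters.
\item[(iii)] The law of the $J$-bonds is dominated by $\phi_{q,|J|}$, for both $q=1$ and $q=2$.
\end{itemize}
\end{lemma}
\begin{proof}
The product $e^{K_ex_e}\Pr[e\text{ closed}\mid x]$ equals $e^{-|K_e|}$ for both values of $x_e$. The product $e^{K_ex_e}\Pr[e\text{ open}\mid x]$ equals $e^{-|K_e|}(e^{2|K_e|}-1)$ if $K_ex_e>0$, and $0$ otherwise. This gives (i), and (ii) follows by taking $K=J$.

Summing over $x$ shows that the $J$-bonds follow $\phi_{2,|J|}$ conditioned on the event that some $x$ has $J_ex_e>0$ on all open edges. That event is decreasing, so (iii) follows from (R1) and (R2).
\end{proof}

\section{The Identifiable Case}\label{sec:param}

We analyze Algorithm~\ref{alg:main} under the following condition.

\begin{definition}
A model $J$ is \textbf{$\pi$-isolating} if, for some $q\in\{1,2\}$, every nonempty $T\subseteq V$ has at least $|T|/2$ vertices $t$ with $\phi_{q,|J|}[t\ncon T\setminus t]\ge\pi$.
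\end{definition}

We may assume $\alpha\le1/(2n^2)$. For a large absolute constant $B$, the algorithm uses
\[
W=1+\ln\frac1\pi,\qquad \tau=\Big(\frac{\alpha\pi^2}{36n^9W}\Big)^2,\qquad R=\lfloor\log_2n\rfloor+1,\qquad N=\Big\lceil\frac{Bn^6W^2}{\tau^2}\ln\frac{nW}{\tau\gamma}\Big\rceil .
\]

\begin{theorem}\label{thm:param}
\begin{itemize}
\item[(i)] Every model $J$ is $\pi$-isolating for $\pi=(\rho(J)/n)^2$, and also for $\pi=(en)^{-2(1+\ln(1/\delta(J)))}$.
\item[(ii)] If $J$ is $\pi$-isolating, then Algorithm~\ref{alg:main} returns $K$ with $\|K-J\|_\infty\le\alpha$ with probability at least $1-\gamma$. It runs in time $\poly(n,1/\alpha,1/\pi,\ln(1/\gamma))$.
\end{itemize}
\end{theorem}

Together with~\eqref{eq:gaps}, this implies Theorem~\ref{thm:main}.

\subsection{Outline of the Proof}

\paragraph{From pairs to sets.}
Suppose that the only unknown couplings are those inside a set $T$. We can learn the couplings at $t\in T$ if its cluster sometimes avoids the rest of $T$. If any two vertices of a graph are separated by a small cut, then a leaf of a Gomory--Hu tree~\cite{GH61} on $T$ is separated from the rest of $T$ by a small cut. We need a probabilistic version of this fact, in which exponentially many cuts may contribute. The FKG inequality gives only $\rho^{|T|-1}$. We show instead that \emph{all} of $T$ can be separated at a polynomial cost per vertex, and then divide that cost among the vertices.

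\paragraph{Building a hierarchy.}
Removing the vertices that are easy to isolate, and repeating, divides $V$ into $O(\log n)$ layers. Round $j$ learns every coupling that touches one of the first $j$ layers. The algorithm does not need to know the layers. It underestimates every coupling, so a pair that has not yet been learned never makes a cluster too large.

\paragraph{Controlling the error.}
The fitted interaction between the clusters of $u$ and $v$ involves the error in $J_{uv}$ together with errors on pairs from lower layers. The error on one such pair could be charged to polynomially many pairs $uv$, which would give a quasi-polynomial bound. We show that its total charge from any two layers is at most $1$. Each round also refits all the couplings, so errors from earlier rounds introduce no bias.

\subsection{The Detailed Proof of the Identifiable Case}

\subsubsection{Lemmas on Clusters}

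\begin{lemma}\label{lem:sep}
Suppose that, in a percolation, any two vertices are disconnected with probability at least $\rho$. Then $\Pr[\sep(T)]\ge\rho^{k-1}/(k-1)!$ for every set $T$ of size $k$.
\end{lemma}
\begin{proof}
It suffices to show that $\Pr[\sep(A\cup s)]\ge\rho\Pr[\sep(A)]/|A|$ for every nonempty $A$ and $s\notin A$. On $\sep(A)$, the vertex $s$ is connected to at most one vertex of $A$. Hence there is $t\in A$ for which the event $E=\sep(A)\cap\{s\ncon A\setminus t\}$ has probability at least $\Pr[\sep(A)]/|A|$.

Reveal the union $C$ of the clusters that meet $A\setminus t$, and all edges that touch $C$. This determines whether $E$ occurs. If it does, then $s,t\notin C$. The unrevealed edges form a percolation on $V\setminus C$, in which $s\ncon t$ with probability at least $\rho$. Finally, $E\cap\{s\ncon t\}=\sep(A\cup s)$.
\end{proof}

The next lemma uses the classical device of replacing an edge by two independent arcs~\cite{McD80}.

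\begin{lemma}\label{lem:share}
For all weights $w$ and sets $T$, we have $\phi_{1,2w}[\sep(T)]\le\prod_{t\in T}\phi_{1,w}[t\ncon T\setminus t]$.
\end{lemma}
\begin{proof}
Replace each pair $e$ by two opposite arcs, each closed independently with probability $e^{-2w_e}$. Declare $e$ closed if both arcs are closed. This undirected configuration has law $\phi_{1,2w}$.

Let $B_t$ be the event that no directed open path leads from $t$ to $T\setminus t$. On $\sep(T)$, the arcs leaving the undirected cluster of $t$ are all closed, and they certify $B_t$. These certificates are disjoint, because their tails lie in different clusters. By Theorem~\ref{thm:bk}, $\phi_{1,2w}[\sep(T)]\le\prod_t\Pr[B_t]$.

Now explore the vertices reachable from $t$, examining only arcs from reached to unreached vertices. At most one arc of each pair is examined. So the reachable set has the law of the cluster of $t$ under $\phi_{1,w}$, and $\Pr[B_t]=\phi_{1,w}[t\ncon T\setminus t]$.
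\end{proof}

The events in the next lemma are conditioned differently for different $t$, yet their probabilities add up as if they were disjoint. Kozma and Nitzan~\cite{KN24} use Theorem~\ref{thm:bhk} in the same way.

\begin{lemma}\label{lem:harmonic}
For $\phi=\phi_{q,w}$, every set $T$ and every vertex $s$,
\[
\sum_{t\in T}\phi[s\con t\mid t\ncon T\setminus t]\le1 .
\]
\end{lemma}
\begin{proof}
The indicator of $s\con t$ is increasing in $\mathcal C_{\{t\}}$, and the indicator of $\sep(T\setminus t)$ is decreasing in $\mathcal C_{T\setminus t}$. By Theorem~\ref{thm:bhk}, $\phi[s\con t\mid t\ncon T\setminus t]\le\phi[s\con t\mid\sep(T)]$. On $\sep(T)$, the events $s\con t$ are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}(i)]
Let $|T|=k$, and write $\rho=\rho(J)$ and $\delta=\delta(J)$. By Lemmas~\ref{lem:sep} and~\ref{lem:share},
\[
\prod_{t\in T}\phi_{1,|J|}[t\ncon T\setminus t]\ge(\rho/n)^k .
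\]
So at most $k/2$ of the factors are smaller than $(\rho/n)^2$. This proves the first claim.

For the second claim, let $\phi=\phi_{2,|J|}$ and list $T$ in uniformly random order as $t,s_1,\dots,s_{k-1}$. Then
\[
\phi[t\ncon T\setminus t]=\prod_{i=1}^{k-1}(1-h_i),\qquad h_i=\phi\big[s_i\con t\mid t\ncon\{s_1,\dots,s_{i-1}\}\big].
\]
By (R1), $h_i\le1-\delta$. Given $s_i$ and the set $\{t,s_1,\dots,s_{i-1}\}$, the vertex $t$ is uniform in that set, so Lemma~\ref{lem:harmonic} gives $\E h_i\le1/i$. Since $\ln\frac1{1-h}\le h\,(1+\ln\frac1{1-h})$ for $0\le h<1$,
\[
\E\big[-\ln\phi[t\ncon T\setminus t]\big]\le(1+\ln(1/\delta))(1+\ln n).
\]
Markov's inequality completes the proof.
\end{proof}

\subsubsection{The Hierarchy and the Identification of Couplings}

From now on $J$ is $\pi$-isolating, and $\phi=\phi_{q,|J|}$ is the measure that shows this. Taking $T=\{u,v\}$ and using (R2) gives $\pi\le e^{-|J_{uv}|}$. Hence $\|J\|_\infty\le W$.

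\begin{definition}[Layers]
Let $T_1=V$, and define
\[
V_j=\{t\in T_j:\phi[t\ncon T_j\setminus t]\ge\pi\},\qquad T_{j+1}=T_j\setminus V_j .
\]
\end{definition}

Since $|T_{j+1}|\le|T_j|/2$, the layers $V_1,\dots,V_R$ partition $V$. Some of them may be empty. We write $e\not\subseteq T_j$ if the pair $e$ has an endpoint outside $T_j$.

\begin{definition}
A vector $K$ is \textbf{$j$-accurate} if $K_e$ lies between $0$ and $J_e$ for every $e$, and $|K_e-J_e|\le\alpha$ for every $e\not\subseteq T_j$.
\end{definition}

Fix a $j$-accurate $K$. Replace each pair $e$ by two parallel edges: a \emph{first copy} with coupling $K_e$ and a \emph{second copy} with coupling $J_e-K_e$. The model is unchanged, and the two absolute couplings add up to $|J_e|$. Let $\omega$ be the bonds of $x\sim\PP_J$ on this multigraph, and let $\widehat\omega\subseteq\omega$ be the open first copies. Thus $\widehat\omega$ is the configuration that the algorithm generates, while Lemma~\ref{lem:bonds}(ii) and (iii) apply to $\omega$.

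Call $D\subseteq V$ \emph{free} if it is a cluster of both $\widehat\omega$ and $\omega$. For a vector $\Delta$ indexed by pairs, let
\[
M(\Delta)=\E\sum_{D\text{ free}}|\Delta(\partial D;x)| .
\]
The next lemma is the main step. It shows that $M(\Delta)$ controls $\Delta$ on one more layer than $K$ is known to cover.

\begin{lemma}\label{lem:identify}
If $K$ is $j$-accurate, then every $\Delta$ satisfies
\[
\sum_{e\not\subseteq T_{j+1}}|\Delta_e|\le\frac{2n^6}{\pi^2}\,M(\Delta).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a dominating configuration.}
By Lemma~\ref{lem:bonds}(iii), we can draw $\eta\supseteq\omega$ whose law is the random-cluster measure with parameter $q$ on the multigraph. We draw it independently of $x$ given $\omega$. Then, given $(\omega,\eta)$, the law of $x$ is invariant under flipping unions of $\omega$-clusters. Let $C_u$ denote the $\eta$-cluster of $u$.

Let $Z$ be the event that the second copy of every pair $e\not\subseteq T_j$ is closed in $\eta$. These copies have total weight at most $n^2\alpha/2\le1/4$, so $\Pr[Z]\ge e^{-1/2}\ge1/2$ by (R2). Let $\mu$ be the law of $\eta$ given $Z$. By (R3), it is a random-cluster measure whose merged weights are at most $|J|$.

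\emph{Step 2: a test for one pair.}
Let $u\in V_i$ and $v\in V_{i'}$ be distinct, with $i\le j$ and $i\le i'$. Define a law $\nu_{uv}$ for $\eta$ in two stages.
\begin{itemize}
\item Draw $C_u$, and the edges that touch it, from $\mu$ conditioned on $u\ncon T_i\setminus u$. Since $v\in T_i$, we have $v\notin C_u$.
\item Draw the other edges from the corresponding random-cluster measure on $V\setminus C_u$, conditioned on $v\ncon T_{i'}\setminus\{u,v\}$.
\end{itemize}
By (R2) and the definition of the layers, each conditioning event has probability at least $\pi$. So $\nu_{uv}$ has a density $g$ with respect to the law of $\eta$, and $g\le2/\pi^2$.

Suppose $g(\eta)>0$. Then $C_u$ contains at most one vertex of $T_j\subseteq T_i$, so all second copies inside $C_u$ are closed. Therefore every $\omega$-cluster $D\subseteq C_u$ is free. Flipping $C_v$ negates $\Delta(D,C_v;x)$ and leaves the rest of $\Delta(\partial D;x)$ unchanged. It follows that
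\[
\E\big[|\Delta(D,C_v;x)|\ \big|\ \omega,\eta\big]\le\E\big[|\Delta(\partial D;x)|\ \big|\ \omega,\eta\big].
\]
Summing over $D\subseteq C_u$ gives $\E[g(\eta)\,|\Delta(C_u,C_v;x)|]\le\zeta$, where $\zeta=2M(\Delta)/\pi^2$. The sum $\Delta(C_u,C_v;x)$ contains the term $\Delta_{uv}x_ux_v$. By the triangle inequality,
\begin{equation}\label{eq:pair}
|\Delta_{uv}|\le\zeta+\sum_{(a,b)\ne(u,v)}|\Delta_{ab}|\ \nu_{uv}[a\in C_u,\ b\in C_v],
\end{equation}
where the sum is over ordered pairs of distinct vertices.

\emph{Step 3: summing over two layers.}
Under $\nu_{uv}$, the vertices of $C_u\setminus u$ lie in layers below $i$, and those of $C_v\setminus v$ lie in layers below $i'$. So a pair $(a,b)\in V_h\times V_{h'}$ contributes to~\eqref{eq:pair} only if $(h,h')<(i,i')$. Here this means $h\le i$, $h'\le i'$ and $(h,h')\ne(i,i')$.

For a fixed pair $(a,b)$ we claim that
\[
\sum_{u\in V_i}\ \sum_{v\in V_{i'}\setminus u}\nu_{uv}[a\in C_u,\ b\in C_v]\ \le\ \sum_{u\in V_i}\mu[a\con u\mid u\ncon T_i\setminus u]\ \le\ 1 .
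\]
The first stage of $\nu_{uv}$ does not depend on $v$. Given its outcome, the first inequality is Lemma~\ref{lem:harmonic} on $V\setminus C_u$ with the set $T_{i'}\setminus u$. The second inequality is Lemma~\ref{lem:harmonic} with the set $T_i$.

Let $S(i,i')$ be the sum of $|\Delta_{uv}|$ over the ordered pairs of distinct vertices in $V_i\times V_{i'}$. Summing~\eqref{eq:pair} gives
\begin{equation}\label{eq:recursion}
S(i,i')\le n^2\zeta+\sum_{(h,h')<(i,i')}S(h,h').
\end{equation}
Since $S$ is symmetric, \eqref{eq:recursion} holds whenever $\min(i,i')\le j$. This set of indices is closed downward.

\emph{Step 4: unrolling.}
By induction, $S(i,i')$ is at most $n^2\zeta$ times the number of chains in the grid $[R]^2$ whose largest element is $(i,i')$. Every chain is a subset of one of at most $2^{2R-2}$ monotone paths, and each path has $2R-1$ points. So there are at most $2^{4R-3}\le2n^4$ chains, and
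\[
\sum_{\min(i,i')\le j}S(i,i')\le2n^6\zeta .
\]
The left side counts every pair $e\not\subseteq T_{j+1}$ twice.
\end{proof}

\subsubsection{Bounding the Error of the Algorithm}

The expectation of the empirical loss $\widehat\cL$ is
\[
\cL(J')=\E\sum_{D\text{ cluster of }\widehat\omega}\ln\big(1+e^{-2(J'-K)(\partial D;x)}\big).
\]

\begin{lemma}\label{lem:loss}
Suppose that $K$ is $j$-accurate and $\|J'\|_\infty\le W$. Then
\[
M(J'-J)^2\le15\,n^5W^2\,\big(\cL(J')-\cL(J)\big).
\]
\end{lemma}
\begin{proof}
Let $\Delta=J'-J$. Condition on $\widehat\omega$, fix one of its clusters $D$, and condition on $x$ up to a flip of $D$. Let $x^0$ be one of the two remaining configurations, and put $H=(J-K)(\partial D;x^0)$ and $z=\Delta(\partial D;x^0)$. By Lemma~\ref{lem:bonds}(i), $x^0$ has conditional probability $p=e^H/(e^H+e^{-H})$.

The conditional contribution of $D$ to $\cL(J')-\cL(J)$ is
\[
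\ln\cosh(H+z)-\ln\cosh H-z\tanh H=\int_0^z\frac{z-s}{\cosh^2(H+s)}\,ds\ \ge\ \frac{\min(1,z^2)}{15\cosh^2H}.
\]
The inequality uses $\cosh(H+s)\le e^{|s|}\cosh H$.

If we condition further on $D$ being free, the two configurations are equally likely, by Lemma~\ref{lem:bonds}(ii). So the conditional probability that $D$ is free is at most $2\min(p,1-p)\le4p(1-p)=1/\cosh^2H$. Therefore
\[
\cL(J')-\cL(J)\ge\frac1{15}\,\E\sum_{D\text{ free}}\min\big(1,\Delta(\partial D;x)^2\big).
\]
There are at most $n$ free clusters, and $|\Delta(\partial D;x)|\le n^2W$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Call a round \textbf{consistent} if $|\widehat\cL(J')-\cL(J')|\le\tau$ whenever $\|J'\|_\infty\le W$. To allow for numerical optimization, we let the algorithm use any threshold between $2\tau$ and $3\tau$ in the definition of $\mathcal K$. We also let it enlarge each interval by up to $\alpha/2$ at each end.

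\begin{lemma}\label{lem:round}
A consistent round turns a $j$-accurate vector into a $(j+1)$-accurate vector.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:loss}, $J$ minimizes $\cL$ over the box, so $J\in\mathcal K$. Thus the interval for $e$ contains $J_e$, and the new $K_e$ lies between $0$ and $J_e$.

Every $J'\in\mathcal K$ has $\cL(J')-\cL(J)\le5\tau$. By Lemmas~\ref{lem:identify} and~\ref{lem:loss}, for every $e\not\subseteq T_{j+1}$,
\[
|J'_e-J_e|\le\frac{2n^6}{\pi^2}\sqrt{75\,n^5W^2\tau}\le\frac\alpha2 .
\]
So even the enlarged interval lies within $\alpha$ of $J_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}(ii)]
On the box, the loss of one sample lies in $[0,5n^2W]$ and is $2n^2$-Lipschitz with respect to $\|\cdot\|_\infty$. Apply Hoeffding's inequality on a grid of spacing $\tau/(8n^2)$. For large enough $B$, each round is consistent with probability at least $1-\gamma/R$, whatever happened in earlier rounds.

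The initial vector $K=0$ is $1$-accurate. If all rounds are consistent, the output is $(R+1)$-accurate by Lemma~\ref{lem:round}. Since $T_{R+1}=\emptyset$, this means $\|K-J\|_\infty\le\alpha$.

The function $\widehat\cL$ is convex and explicit, and $\mathcal K$ contains a cube of side $\tau/n^2$. So the ellipsoid method computes the minimum and the intervals to the permitted accuracy in polynomial time.
\end{proof}

\subsection{Optimality of the Condition}

\begin{lemma}\label{lem:lower}
For all weights $w\ge0$ there is a pair $e$ such that distinguishing $\PP_w$ from $\PP_{w+\mathbf 1_e}$ with probability $2/3$ takes at least $2/(3\delta(w))$ samples.
\end{lemma}
\begin{proof}
Choose $e$ with $\PP_w(x_e=-1)=\delta(w)/2$. The two models have the same conditional laws given $x_e$, and $x_e=-1$ is less likely in the second. So their total variation distance is at most $\delta(w)/2$. A test on $m$ samples needs $m\,\delta(w)/2\ge1/3$.
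\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (b) implies (a). An estimator as in (a) distinguishes $\beta w$ from $\beta w+\mathbf 1_e$, so (a) implies (c) by Lemma~\ref{lem:lower}. If $|J|\le\beta w+\mathbf 1_e$, then closing the extra edge and using~\eqref{eq:gaps} gives
\[
\rho(J)\ge e^{-4}\rho(\beta w)\ge e^{-4}\delta(4\beta w).
\]
So (c) implies (b) by Theorem~\ref{thm:param}.
\end{proof}

\section{The General Case}\label{sec:general}

We now prove Theorem~\ref{thm:tv}. Write $\PP=\PP_J$, and let
\[
d(uv)=\min\{\PP(x_u=x_v),\ \PP(x_u\ne x_v)\},\qquad \xi=\frac{\eps\rho^4}{200n^3},\qquad \bar\rho=\frac{\rho^3\xi^2}{16}.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{{\sc Proper Learning with a Forest of Strong Edges}}\label{alg:tv}
Estimate every $\PP(x_u=x_v)$ to within $\xi/(8n^2)$. Let $\widehat d$ be the resulting estimate of $d$.\;
Choose $\xi'\in[\xi,2\xi]$ at distance at least $\xi/(2n^2)$ from all values of $\widehat d$. Call a pair $e$ \emph{tight} if $\widehat d(e)<\xi'$.\;
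Take a spanning forest $\widehat F$ of the graph of tight pairs, and call its components \emph{classes}. Let $\mathcal E$ be the event that $x_e$ equals its empirical majority value $s_e$ for all $e\in\widehat F$.\;
Pick one representative of each class. Run Algorithm~\ref{alg:main} on the representatives, using fresh samples that satisfy $\mathcal E$, with $\pi=(\bar\rho/n)^2$ and $\alpha=\eps/(4n^2)$. Call its output $K$. If there is only one class, let $K=0$.\;
\Return{the model $\QQ$ with couplings $K$ between the representatives, and $s_e(\|K\|_1+n+\ln(1/\eps))$ on each $e\in\widehat F$}
\end{algorithm}

The number $\xi'$ exists because $\widehat d$ takes fewer than $n^2$ values.

\subsection{Outline of the Proof}

As in~\cite{DP21}, nearly identical or nearly opposite spins can be tied together at little cost, even along the wrong edges. Conditioning on these ties gives exactly an Ising model on the classes. The danger is that a tie between distant vertices creates new connections, so that Theorem~\ref{thm:param} no longer applies. We show that this does not happen, because every class is a subtree of $F$.

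\subsection{The Detailed Proof of the General Case}

\subsubsection{Lemmas on One or Two Edges}

Say that $f\in F$ is \emph{violated} if $x_f\ne\mathrm{sgn}(J_f)$, where $\mathrm{sgn}(0)=1$. Let $B_f$ be the event that the open pairs outside $F$, together with $F\setminus f$, do not connect the ends of $f$. This event is decreasing and depends only on pairs outside $F$. It has probability at least $\rho$ under $\phi_{1,2|J|}$, and hence under $\phi_{1,|J|}$.

\begin{lemma}\label{lem:edges}
\begin{itemize}
\item[(i)] If $u,v$ lie in different components of $F$, then $d(uv)\ge\rho/2$. If $f$ lies on the path in $F$ from $u$ to $v$, then $d(uv)\ge\rho e^{-2|J_f|}/2$.
\item[(ii)] For distinct $f,g\in F$,
\[
\PP(f\text{ violated})\le\frac{2e^{-2|J_f|}}\rho,\qquad \PP(f,g\text{ violated})\le\frac{4e^{-2|J_f|-2|J_g|}}{\rho^2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bonds}(ii) and (iii), $d(uv)\ge\frac12\phi_{1,|J|}[u\ncon v]$. In the first case of (i), this probability is at least $\rho$ by hypothesis. In the second case, $u\ncon v$ holds whenever $f$ is closed and $B_f$ occurs, and these two events are independent.

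For (ii), let $\PP^0$ be the model with $J_f$ and $J_g$ set to zero. By (R1) and Lemma~\ref{lem:bonds}(iii), its bonds $\omega$ lie in $B_f\cap B_g$ with probability at least $\rho^2$. On that event, flip the component of one end of $f$ in $\omega\cup\{g\}$. This changes $x_f$ but not $x_g$. There is likewise a flip that changes $x_g$ but not $x_f$, so $(x_f,x_g)$ is conditionally uniform. Hence $\PP^0(\text{neither is violated})\ge\rho^2/4$.

Since $\PP(x)\propto\PP^0(x)e^{J_fx_f+J_gx_g}$, we get
\[
\frac{\PP(\text{both are violated})}{\PP(\text{neither is violated})}\le\frac{4e^{-2|J_f|-2|J_g|}}{\rho^2}.
\]
The same argument with one edge gives the first bound.
\end{proof}

\subsubsection{The Structure of the Classes}

Assume that the estimates in the first line of Algorithm~\ref{alg:tv} have the stated accuracy. Let $F'$ be the set of tight edges of $F$.

\begin{lemma}\label{lem:classes}
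The classes are the components of $F'$. Every $f\in F\setminus F'$ satisfies $e^{-2|J_f|}\ge\rho\xi/4$.
\end{lemma}
\begin{proof}
Let $uv$ be tight, so that $d(uv)\le2\xi<\rho/2$. By Lemma~\ref{lem:edges}(i), $u$ and $v$ are joined by a path in $F$, and every edge $f$ of this path has $e^{-2|J_f|}\le4\xi/\rho$. We show that $f$ is tight.

By Lemma~\ref{lem:edges}(ii), some edge of the path is violated with probability at most $8n\xi/\rho^2<1/2$. So $d(uv)$ is the probability that an odd number of them are violated. This is at least the probability that $f$ is the only violated edge of the path. Using Lemma~\ref{lem:edges}(ii) again,
\[
d(f)\le\PP(f\text{ violated})\le d(uv)+\frac{64n\xi^2}{\rho^4}\le d(uv)+\frac\xi{2n^2}.
\]
Since $\widehat d(uv)\le\xi'-\xi/(2n^2)$, we obtain $\widehat d(f)\le\xi'+\xi/(4n^2)$. By the choice of $\xi'$, this forces $\widehat d(f)<\xi'$. The first claim follows.

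If $f\in F$ is not tight, then $\xi/2\le d(f)\le2e^{-2|J_f|}/\rho$. This is the second claim.
\end{proof}

On $\mathcal E$, each spin $x_a$ equals a known sign $\sigma_a$ times the spin of its representative. So, given $\mathcal E$, the representatives follow the Ising model with couplings
\[
\bar J_{AA'}=\sum_{a\in A,\,b\in A'}\sigma_a\sigma_bJ_{ab},
\]
indexed by pairs of classes.

\begin{lemma}\label{lem:quotient}
We have $\rho(\bar J)\ge\bar\rho$.
\end{lemma}
\begin{proof}
Since $|\bar J_{AA'}|\le\sum_{a\in A,\,b\in A'}|J_{ab}|$, it suffices to disconnect two given classes under $\phi_{1,2|J|}$ with the edges of $F'$ declared open. If they lie in different components of $F$, this has probability at least $\rho$. Otherwise the path between them in $F$ contains some $f\notin F'$. They are disconnected when $f$ is closed and $B_f$ occurs. By Lemma~\ref{lem:classes}, this has probability at least $\rho e^{-4|J_f|}\ge\bar\rho$.
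\end{proof}

\subsubsection{Bounding the Distance between $\PP$ and $\QQ$}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Each $e\in\widehat F$ has $\PP(x_e\ne s_e)\le2\xi$, so $\PP(\mathcal E^c)\le2n\xi\le\eps/4$. In particular, most samples satisfy $\mathcal E$.

Allow failure probability $\gamma/3$ for each of three steps: the initial estimates, collecting enough samples in $\mathcal E$, and Algorithm~\ref{alg:main}. By Hoeffding's inequality, Lemma~\ref{lem:quotient} and Theorem~\ref{thm:param}, all three run within the stated time bound. When they succeed, $\|K-\bar J\|_1\le\eps/8$.

Given $\mathcal E$, the representatives under $\QQ$ follow $\PP_K$. We have $\PP_K\ge e^{-2\|K-\bar J\|_1}\PP_{\bar J}$ pointwise, so
\[
\dtv\big(\PP(\cdot\mid\mathcal E),\QQ(\cdot\mid\mathcal E)\big)\le\eps/4 .
\]
Under $\QQ$, any configuration outside $\mathcal E$ has at most $\eps^2e^{-2n}$ times the probability of any configuration in $\mathcal E$. Hence $\QQ(\mathcal E^c)\le2^ne^{-2n}\eps^2\le\eps/4$. The triangle inequality gives $\dtv(\PP,\QQ)\le3\eps/4$.
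\end{proof}

\section{Conclusion and Future Work}

In the worst case over signs, the cost of learning the couplings of an Ising model is governed by the most correlated pair of spins in the associated ferromagnet. This holds for running time as well as for sample size, up to polynomial factors and a constant factor in the temperature. For learning in total variation, a forest of edges can be exempted from any restriction on strength.

Three questions remain open. (i) Can $\delta(4J)$ be replaced by $\delta(J)$ in the polynomial bound of Theorem~\ref{thm:main}? It would suffice to show that every model is $\pi$-isolating with $\pi=(\delta(J)/n)^{O(1)}$. We prove only a quasi-polynomial version of this. (ii) When $\delta(J)$ and the smallest nonzero absolute coupling are bounded below by constants, can the graph be recovered efficiently from $\mathrm{polylog}(n)$ samples? (iii) Can ferromagnets with $m$ edges of arbitrary strength be learned efficiently in total variation from $(m+n)\,\mathrm{polylog}(n)/\eps^2$ samples, as trees can?

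\end{document}
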